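\documentclass[12pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\beq{\begin{equation}}
\def\eeq{\end{equation}}
\def\ha{\hat{a}}
\def\hc{\hat{c}}
\def\hR{\hat{R}}
\def\bn{\mathbf{n}}
\def\cF{\mathcal{F}}
\def\cV{\mathcal{V}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\fit{\mathbf{1}_{\rm fit}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Geometric fitting of circles, spheres and ellipses:
parameter estimates have exact power tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernov showed that the center and radius of a circle fitted to planar data by orthogonal least squares have infinite first absolute moments. We find their exact tails, in every dimension and codimension. For a $k$-dimensional sphere fitted in $\R^d$ the radius satisfies $P(\hR>t)\sim Kt^{-(d-k)}$, with an integral formula for $K$, and the center behaves in the same way. Thus a planar circle has all moments of order less than one, while a circle in three-dimensional space has finite mean and infinite variance. We also prove Chernov's conjecture on ellipses in a sharp form: the center and the major semiaxis have tail index one, and the minor semiaxis has tail index two.
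\end{abstract}

\section{Introduction}

When all coordinates of the observed points carry errors, a curve or a surface is usually fitted by minimizing the squared orthogonal distances. This \emph{geometric fit} is the maximum likelihood estimate under independent isotropic normal errors of equal variance. Chernov 2011 discovered that for circles in the plane it has infinite first absolute moments. His theorem does not tell how heavy the tails are, nor whether any moment of positive order is finite. We answer these questions for circles, for spheres of any dimension, and for ellipses.

Fix $1\le k<d$ and put $q=d-k$. A \emph{$k$-flat} is a $k$-dimensional affine subspace of $\R^d$, and a \emph{$k$-sphere} is a round sphere in a $(k+1)$-flat. Planar circles correspond to $k=q=1$. Given a configuration $x=(x_1,\ldots,x_n)$ of $n\ge k+2$ points of $\R^d$, one minimizes
\beq\label{F}
 \cF_x(S)=\frac12\sum_{i=1}^n\dist(x_i,S)^2
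\eeq
over all $k$-spheres and $k$-flats $S$. We will see that for almost every $x$ the minimizer is unique and is a sphere. Its center and radius are denoted by $\hc$ and $\hR$.

In applications $x_i$ is a true point on an unknown sphere plus a random error. All that matters here is the joint density $f$ of $x$, on which we impose one or both of the following conditions.
\begin{itemize}
\item[(A)] Either $f$ is continuous, or the points are independent and $f(x)=\prod f_i(x_i)$ with arbitrary Borel densities $f_i$.
\item[(B)] $f(x)\le\prod g(|x_i|)$ for a bounded nonincreasing function $g$ such that $\int_{\R^d}|X|^qg(|X|)\,dX<\infty$.
\end{itemize}
Both hold for normal errors with any nonsingular joint covariance matrix, whether the true points are fixed or are sampled on the true sphere independently of the errors.

Let $\varphi(c,R)\ge0$ be continuous on $\R^d\times[0,\infty)$ and positively homogeneous of degree one. The examples to keep in mind are $R$, $|v\cdot c|$ and $(v\cdot c)^+$, where $v\neq0$ is a fixed vector. Put
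\beq\label{K}
 K_\varphi=\frac1q\int\varphi(\nu,1)^q f(x)\,d\Lambda(x,\nu).
\eeq
The measure $\Lambda$ is written out in \eqref{Lambda} and depends only on $n,k,d$. It is carried by the pairs in which $x$ is best fitted by a flat and $\nu$ is a unit normal to that flat. Our principal result is the following.

\begin{theorem}\label{T1}
Let $n\ge k+2$ and assume {\rm(A)}.
\begin{itemize}
\item[\rm(a)] We have $\liminf_{t\to\infty}t^qP\bigl(\varphi(\hc,\hR)>t\bigr)\ge K_\varphi$.
\item[\rm(b)] If {\rm(B)} also holds, then $K_\varphi<\infty$ and
$$
 \lim_{t\to\infty}t^qP\bigl(\varphi(\hc,\hR)>t\bigr)=K_\varphi .
$$
\item[\rm(c)] If $f>0$ in a neighborhood of one configuration lying in a $k$-flat, then $K_\varphi>0$ for $\varphi=R$, $|v\cdot c|$ and $(v\cdot c)^+$.
\end{itemize}
Under all these assumptions, $\hR$ and $|v\cdot\hc|$ have finite moments of order $m>0$ if and only if $m<d-k$.
\end{theorem}

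Next let $d=2$ and minimize \eqref{F} over ellipses. Let $\hc$ be the center and $\ha_1\ge\ha_2$ the semiaxes of the best ellipse. The minimum need not be attained (see Chernov, Huang and Ma 2012), and in that case we set $\hc=0$ and $\ha_1=\ha_2=0$, so that such samples contribute nothing to the tails.

\begin{theorem}\label{T2}
Let $n\ge5$ and let $f$ be continuous and strictly positive. Then
$$
 t\,P(\ha_1>t),\qquad t\,P(|v\cdot\hc|>t),\qquad t^2P(\ha_2>t)
$$
stay bounded away from zero as $t\to\infty$. If also $f(x)\le C(1+|x|)^{-2n-3}$ for some $C$, then all three converge to finite positive limits. In particular, $\ha_2$ then has finite mean and infinite variance.
\end{theorem}

\section{Historical remarks}

Infinite moments of the geometric fit were noticed for straight lines by Anderson 1976. The corresponding result for circles reads as follows.

\begin{theorem}[Chernov 2011]\label{T3}
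Let $d=2$, $k=1$, $n\ge3$, and let the errors be independent with continuous strictly positive densities. Then the radius and both coordinates of the center have infinite first absolute moments.
\end{theorem}

Its proof moves one point across a nearly collinear configuration and gives a lower bound of order $1/t$ for the tails. Parts (a) and (c) of Theorem~\ref{T1} contain Theorem~\ref{T3}. They show that either continuity or independence can be dropped, and that positivity is needed only locally. Part (b) cannot come from a local construction, because a flat may be the best fit to data that are far from lying in a flat.

Al-Sharadqah and Chernov 2012 proved that the circle estimates have absolutely continuous distributions. Al-Sharadqah, Chernov and Huang 2013 extended Theorem~\ref{T3} to the algebraic fits of Pratt, Taubin and others. By contrast, the Delogne--K{\aa}sa fit has finite mean for $n>3$, see Zelniker and Clarkson 2006. We know of no earlier upper bound for the tails of the geometric fit with $n>k+2$. For $n=k+2$ the fit is the circumscribed sphere, whose law is described by the spherical Blaschke--Petkantschin formulas surveyed by Nikitenko 2019. Le Ca\"er 2018 studied the tail of its radius by simulation.

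Chernov 2011 conjectured that Theorem~\ref{T3} extends to ellipses, and Al-Sharadqah, Chernov and Huang 2013 gave arguments in favor of this. Theorem~\ref{T2} proves the conjecture for the center and the major semiaxis, and shows that for the minor semiaxis the divergence begins only at order two. We do not claim as new the picture of an ellipse opening into a parabola, or the exponents it suggests. The main work lies in showing that no other degeneration produces a heavier tail.

Several of our tools are borrowed. The view of the fit as a nearest point in $\R^{nd}$ can be found in Chernov 2010, and the inclusion of lines among circles in Chernov and Lesort 2005. Lemma~\ref{Lchange} is a form of the known formula for the density of a minimum contrast estimate, see Skovgaard 1990 and Hillier and Armstrong 1999. That formula has a determinant in the denominator, which vanishes when the fitted points fail to determine the curve. Our main new ingredients are the one-sided Hessian bounds \eqref{Hsphere} and \eqref{Hell}, which cancel this singularity, and the volume estimate of Lemma~\ref{Lbox}.

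\section{Methodological issues}

\textbf{Averaging repeated fits.} Let $q=1$ and let all the assumptions of Theorem~\ref{T1} hold. The measure $\Lambda$ is invariant under $\nu\mapsto-\nu$, so both tails of $v\cdot\hc$ are asymptotic to $K/t$ with the same $K>0$. By the stable limit theorem (Feller 1971, Chapter XVII), the average of $m$ independent copies of $v\cdot\hc$, suitably centered, converges to a Cauchy law with scale $\pi K$. Such averages do not concentrate, however large $m$ is. For circles fitted in $\R^3$ we have $q=2$, and the law of large numbers applies.

\medskip\textbf{Small noise.} Formula \eqref{K} explains why the tails are rarely seen. Let $x$ be normal with covariance $\sigma^2I$ and with mean $x^*$, a configuration on a $k$-sphere. Let $\delta_*$ be the distance from $x^*$ to the set of configurations lying in $k$-flats. If $x$ is best fitted by a flat, with projections $y$, then $|x-y|\le|x-x^*|$, so $|x-x^*|\ge\delta_*/2$. Comparing normal densities in \eqref{K} gives, for $\sigma\le1$,
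$$
 K_\varphi(\sigma)\le K_\varphi(1)\,\sigma^{-nd}
 \exp\bigl(-(\sigma^{-2}-1)\delta_*^2/8\bigr).
$$

\medskip\textbf{Heavy-tailed noise.} The exponent $q$ in (B) cannot be lowered. Suppose $|x_i|\le l$ for $i<n$. Comparison with a flat through $0$ and $x_n$ shows that the best sphere passes within $\sqrt n\,l$ of every point. Hence $2\hR\ge|x_n|-(1+2\sqrt n)l$, and for independent points $P(\hR>t)\ge C^{-1}P(|x_n|>2t+C)$ with some constant $C$.

\section{Proof of Theorem 1}

We write $|\cdot|$ for Euclidean norms and $\|x\|=\max|x_i|$. The letter $C$ denotes constants that depend only on $n,k,d,\varphi$ and may change from line to line.

We begin with a change of variables that serves for ellipses too. Let $S_\theta$, $\theta\in\Theta$, be closed $k$-dimensional submanifolds of $\R^d$, defined by equations that depend smoothly on $\theta$ and have independent gradients along $S_\theta$. A nearest point $y_i\in S_\theta$ to $x_i$ is a \emph{foot point}, and $e_i=x_i-y_i$ is the \emph{residual}. We call $x_i$ \emph{regular} if its foot point is unique and the Jacobian $\gamma_i\ge0$ of the map $(y_i,e_i)\mapsto y_i+e_i$ on the normal bundle is not zero. When all points are regular, $\cF$ is locally smooth in $(x,\theta)$ by the implicit function theorem.

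Along a curve in $\Theta$ with initial velocity $\dot\theta$, the submanifold moves locally as a graph $y+\tau\phi(y)+\tau^2\chi(y)+O(\tau^3)$, where $\phi,\chi$ are normal fields and $\phi$ is linear in $\dot\theta$. Its squared distance to $x_i$ is at most $|e_i-\tau\phi(y_i)-\tau^2\chi(y_i)|^2+O(\tau^3)$, with equality at $\tau=0$. Hence the residuals of any minimizer belong to the space $N$ of $n$-tuples of normal vectors with
$$
 \sum e_i\cdot\phi(y_i)=0\quad\text{for all }\dot\theta .
$$
If the points are regular, the derivative of $\cF_x$ is $-\sum e_i\cdot\phi(y_i)$, and at a critical point its Hessian form $H$ satisfies
\beq\label{Hgen}
 H(\dot\theta)\le G(\dot\theta)-2\sum e_i\cdot\chi(y_i),
 \qquad\text{where } G(\dot\theta)=\sum|\phi(y_i)|^2 .
\eeq
When $G$ is positive definite, put $J=\det H/\det G$. Neither $J$ nor the measure $\sqrt{\det G}\,d\theta$ depends on the coordinates in $\Theta$. Call $x$ \emph{good} if it has a unique best fit $\hat\theta$, all its points are regular for that fit, and $G>0$.

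\begin{lemma}[Change of variables]\label{Lchange}
For every Borel function $\psi\ge0$,
$$
 \int_{\rm good}\psi(x,\hat\theta)\,dx=
 \int_\Theta\int_{S_\theta^n}\int_N\psi(y+e,\theta)\,\fit\,
 J\sqrt{\det G}\,\prod\gamma_i\;de\,dy\,d\theta ,
$$
where $\fit$ indicates that $y+e$ is good with best fit $\theta$ and foot points $y$. If $N=\{0\}$, then $de$ is the unit mass.
\end{lemma}

\begin{proof}
Work in a chart of $\Theta$, on the open set of pairs $(\theta,x)$ with regular points and $G>0$. There $(\theta,y,e)$ are coordinates and $dx=\prod\gamma_i\,dy\,de$. Also $\nabla_\theta\cF=-\Phi^Te$, where $\Phi\dot\theta=(\phi(y_i))_i$ and $\Phi^T\Phi=G$. So $Z=\{\nabla_\theta\cF=0\}$ is a manifold of dimension $nd$, and the measure $\delta(\nabla_\theta\cF)\,d\theta\,dx$ on it equals $(\det G)^{-1/2}\prod\gamma_i\,de\,dy\,d\theta$, with $e\in N$. With respect to this measure the projection $(\theta,x)\mapsto x$ has Jacobian $|\det H|$, because
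$\bigl(\bigwedge_j d\,\partial_{\theta_j}\cF\bigr)\wedge dx=\det H\,d\theta\wedge dx$.
Apply the area formula to the part of $Z$ where $\fit=1$. On that part the projection is one-to-one and $H\ge0$.
\end{proof}

\textbf{Spheres and flats.} Lift $\R^d$ to a paraboloid by $X\mapsto(X,|X|^2)$. The $k$-spheres and $k$-flats are the preimages of those affine $(k+1)$-planes that meet the open region above the paraboloid, with flats corresponding to vertical planes. These planes are transversal to the paraboloid and form a manifold $\Theta$ of dimension $(k+2)q$. So the preceding discussion applies.

A sphere is given by its center $c$, its radius $R$ and the $(k+1)$-dimensional linear space $V$ parallel to it. Write
$$
 y_i=c+Ru_i,\qquad e_i=r_iu_i+z_i,\qquad u_i\in V,\quad |u_i|=1,\quad z_i\perp V.
$$
Points of $c+V^\perp$ have many foot points. All others are regular, with $\gamma_i=(1+r_i/R)^k$. Let $dV$ be the Riemannian volume on the Grassmannian, whose tangent vectors are maps $\dot V\colon V\to V^\perp$ with the Hilbert--Schmidt norm. For $q=1$ it is the unit mass at $V=\R^d$. The field $\phi$ has radial component $\dot R+\dot c\cdot u$ and component $\dot c^\perp+R\dot Vu$ in $V^\perp$. These are arbitrary affine functions of $u$, and
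\beq\label{detG}
 \sqrt{\det G}\,d\theta=R^{(k+1)(q-1)}\Delta^q\,dc\,dR\,dV,
 \qquad \Delta^2=\det\sum(1,u_i)(1,u_i)^T .
\eeq

For a flat $L=y_1+T$, with $T$ a linear space, write $y_i=y_1+s_i$, where $s_i\in T$ and $s_1=0$. Denote the residuals by $h_i\in T^\perp$. All points are regular.

\begin{lemma}[Hessian]\label{Lhess}
At a sphere that is a critical point of $\cF_x$, with all points regular,
\beq\label{Hsphere}
 H\le\bigl(1+\max|e_i|/R\bigr)\,G .
\eeq
At a flat, the fields $\phi$ are the maps $\phi(s)=\alpha+\beta s+\frac12\kappa|s|^2$ with $\alpha,\kappa\in T^\perp$ and $\beta\colon T\to T^\perp$ linear. If the flat is a critical point, then
\beq\label{Hflat}
 H=G-\sum|\phi'(s_i)^Th_i|^2 .
\eeq
\end{lemma}

This computation is carried out in the Appendix.

Let $M\subset\R^{nd}$ be the set of configurations lying on some $S_\theta$. It consists of those whose lifted points span an affine space of dimension at most $k+1$, so it is closed. Therefore a best fit exists, and its foot points form a nearest point $y$ of $M$ to $x$. Call $y\in M$ \emph{nondegenerate} if the dimension equals $k+1$. Such a $y$ determines $\theta$, and does so continuously. By the above descriptions of $\phi$, nondegeneracy is equivalent to $G>0$.

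\emph{Almost every $x$ is good, and its best fit is a sphere.} Indeed, the nearest point $y$ is unique wherever the Lipschitz function $\dist(\cdot,M)$ is differentiable, hence almost everywhere. Uniqueness implies that all $x_i$ are regular. If $y$ is degenerate and $x_j\ne y_j$, then replacing $y_j$ by $x_j$ gives a closer point of $M$. So a degenerate $y$ forces $x=y$, and degenerate configurations form a null set. Finally, the good configurations best fitted by a flat lie in a smooth image of a manifold of triples $(L,y,h)$ with $h\in N$. Its dimension is $(k+1)q+nk+(n-k-2)q=nd-q$.

\medskip\textbf{The limit measure.} For points $y_i=y_1+s_i$ on a flat $L$, put
\beq\label{xi}
 \xi_i=(1,s_i,w_i),\qquad D=\Bigl(\det\sum\xi_i\xi_i^T\Bigr)^{1/2},
 \qquad N=\Bigl\{h:\sum h_i\otimes\xi_i=0\Bigr\},
\eeq
with $w_i=|s_i|^2/2$. This agrees with the earlier definition of $N$. We have $D>0$ for almost every $s$, and we consider only such $s$. Let $\cV$ be the set of $h\in N$ for which $L$ is a best fit to $y+h$. Define
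\beq\label{Lambda}
 \int\psi\,d\Lambda=\int d(T,\nu)\int_{\R^d}dy_1\int_{T^{n-1}}ds
 \int_{\cV}\psi(y+h,\nu)\,J\,D^q\,dh ,
\eeq
with $J$ computed from \eqref{Hflat}. Here $\nu$ is a unit vector in $V$, $T=V\cap\nu^\perp$, and $d(T,\nu)=dV\,d\nu$, where $d\nu$ is surface measure on the unit sphere of $V$.

If $\|x\|\le l$, comparison with a flat through the origin shows that every best fit, sphere or flat, has
\beq\label{apriori}
 |e|\le\sqrt n\,l,\qquad \|y\|\le(1+\sqrt n)\,l .
\eeq
Since $0\le J\le1$ on $\cV$, it follows that $\Lambda$ is finite on compact sets.

We will need the following stability property.
\begin{itemize}
\item[(S)] Let $h\in N$, let $y$ be the only nearest point of $M$ to $x=y+h$, and let $H>0$. If $(x',\theta')$ is close enough to $(x,L)$ and $\theta'$ is a critical point of $\cF_{x'}$, then $x'$ is good with best fit $\theta'$.
\end{itemize}
To see this, note that the nearest points of $M$ to $x'$ tend to $y$ as $x'\to x$, so all best fits tend to $L$. In a fixed small coordinate ball around $L$ the function $\cF_{x'}$ is strictly convex and has at most one critical point. Regularity and $G>0$ are open conditions. This proves (S).

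The set $\cV$ is defined by the inequalities $|h|^2\le|y+h-y'|^2$, $y'\in M$, which are affine in $h$. So it is closed and convex, and its boundary is null in $N$. By (S) with $h=0$, the origin is an interior point of $\cV$. Moreover, (S) applies at every interior point $h$. Indeed, $\lambda h\in\cV$ for some $\lambda>1$. Then $y$ is the only nearest point to $y+h$, and \eqref{Hflat}, being nonnegative at $\lambda h$, gives $H\ge(1-\lambda^{-2})G>0$ at $h$.

\medskip\textbf{Three points in the plane.} As an illustration, let $d=2$ and $n=3$. Then $N=\{0\}$, $J=1$, and $2D$ is the absolute value of a Vandermonde determinant. The constant for the radius becomes
$$
 K_R=\int dL\int_{L^3}f(y)\,|y_1-y_2|\,|y_1-y_3|\,|y_2-y_3|\,dy .
$$
Here $dL$ is Lebesgue measure in the direction of the line, taken in $[0,\pi)$, and its signed distance from the origin. For three independent standard normal points this gives $P(\hR>t)\sim\sqrt{3/(4\pi)}\;t^{-1}$.

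\medskip\textbf{Large spheres.} Return to the general case. Let $\|x\|\le l$ and let the best sphere have $R\ge C_0l$, where $C_0=4(2+\sqrt n)$. By \eqref{apriori}, $|y_i-y_1|\le R/2$. We describe the sphere from its point $y_1$, setting $\nu=-u_1$ and $T=V\cap\nu^\perp$. Then $c=y_1+R\nu$ and
\beq\label{w}
 y_i=y_1+s_i+\frac{w_i}{R}\,\nu,\qquad s_i\in T,\qquad
 w_i=R^2-R\sqrt{R^2-|s_i|^2}.
\eeq
Note that $0\le w_i\le|s_i|^2$, and $w_i\to|s_i|^2/2$ as $R\to\infty$. Replace $e_i$ isometrically by $h_i=z_i-r_i\nu\in T^\perp$. Let $D_R$ and $N_R$ be given by \eqref{xi} with the $w_i$ of \eqref{w}.

Since $u_i=s_i/R+(w_i/R^2-1)\nu$, the condition $e\in N$ becomes $h\in N_R$, and $\Delta=R^{-k-2}D_R$. Integration over $c\in\R^d$ and $y_1\in S_\theta$ becomes integration of $R^k\,dy_1\,d\nu$ with $y_1\in\R^d$. Together with \eqref{detG}, this makes the total power of $R$ equal to
$$
 (k+1)(q-1)+k-(k+2)q=-q-1 .
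$$
Write $\hat\nu$ for the vector $\nu$ of the best sphere. For $\psi\ge0$ vanishing unless $\|x\|\le l$ and $R\ge C_0l$, Lemma~\ref{Lchange} now reads
\beq\label{main}
 \int\psi(x,\hat\nu,\hR)\,dx=\int\frac{dR}{R^{q+1}}\int\psi(x,\nu,R)\,d\Lambda_R(x,\nu),
\eeq
where $\Lambda_R$ is the image of the measure
\beq\label{LambdaR}
 \fit\,J\,D_R^q\,\prod_i\frac{(1+r_i/R)^k}{\sqrt{1-|s_i|^2/R^2}}
 \;dh\,ds\,dy_1\,d(T,\nu),\qquad h\in N_R,\quad |s_i|<R.
\eeq
In the range considered, \eqref{Hsphere} and \eqref{apriori} give $0\le H\le2G$ wherever $\fit=1$. Thus $J\le C$, and the density in \eqref{LambdaR} is at most $CD_R^q$.

\begin{lemma}[Uniform bound]\label{Lbox}
If $0<l_1\le\cdots\le l_n$ and $R\ge C_0l_n$, then
$$
 \Lambda_R\{|x_i|\le l_i\text{ for all }i\}\le C\,l_n^q\prod l_i^d .
$$
\end{lemma}

The proof of this lemma is also postponed to the Appendix.

\begin{lemma}[Convergence]\label{Lconv}
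For every continuous $\psi(x,\nu)$ with compact support, $\int\psi\,d\Lambda_R\to\int\psi\,d\Lambda$ as $R\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{apriori}, all variables in \eqref{LambdaR} range over a bounded set, on which the density is bounded uniformly in large $R$. So it suffices to prove convergence of the integral over $h$ for fixed $T,\nu,y_1,s$ with $D>0$. We have $D_R\to D$ and $N_R\to N$. Identify $N_R$ with $N$ by linear isometries tending to the identity, and fix $h\in N$.

The points \eqref{w} tend to a nondegenerate configuration $y$ on $L=y_1+T$, so the sphere tends to $L$ in $\Theta$. The data tend to $y+h$. By smoothness of $\cF$ near $(y+h,L)$, the factor $J$ converges to its value at $L$. If $h$ is interior to $\cV$, then $\fit=1$ for large $R$ by (S). If $h\notin\cV$, some member of the family fits $y+h$ strictly better than $L$, and by continuity $\fit=0$ for large $R$. As the boundary of $\cV$ is null, bounded convergence applies.
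\end{proof}

\begin{proof}[Proof of Theorem 1]
Let $\mu_t(dx)=t^q\one\{\varphi(\hc,\hR)>t\}\,dx$, and let $\mu$ be the $x$-marginal of $q^{-1}\varphi(\nu,1)^q\Lambda$. We have to compare $\int f\,d\mu_t$ with $K_\varphi=\int f\,d\mu$.

\emph{Step 1: boxes.} If $\|x\|\le l$, then $\varphi(\hc,\hR)\le C(\hR+l)$ by \eqref{apriori}. So when $t/l$ exceeds a suitable constant, $\varphi(\hc,\hR)>t$ implies $\hR>t/C\ge C_0l$. After relabeling the points, \eqref{main} and Lemma~\ref{Lbox} give, with $l=\max l_i$,
\beq\label{box}
 \mu_t\{|x_i|\le l_i\text{ for all }i\}\le C\,l^q\prod l_i^d .
\eeq
For bounded $t/l$ this is trivial, so it holds for all $t>0$.

\emph{Step 2: continuous test functions.} Let $\psi(x)\ge0$ be continuous with compact support. Uniformly on that support, $\varphi(\hc,\hR)=\hR\,(\varphi(\hat\nu,1)+o(1))$ as $\hR\to\infty$. Substituting $R=t\rho$ in \eqref{main}, we get for large $t$
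$$
 \int\psi\,d\mu_t=\int_{1/C}^\infty\frac{d\rho}{\rho^{q+1}}
 \int\psi(x)\,\one\{\varphi(\nu,1)+o(1)>1/\rho\}\,d\Lambda_{t\rho},
$$
where we may take $C>\max_{|\nu|=1}\varphi(\nu,1)$. The inner integrals are bounded by Lemma~\ref{Lbox}. By Lemma~\ref{Lconv} they converge to $\int\psi\,\one\{\varphi(\nu,1)>1/\rho\}\,d\Lambda$, except for the countably many $\rho$ with $\Lambda\{\varphi(\nu,1)=1/\rho\}>0$. Integration in $\rho$ yields
\beq\label{vague}
 \int\psi\,d\mu_t\to\int\psi\,d\mu .
\eeq

\emph{Step 3: products of Borel functions.} Fix $l$. For all large $t$ and all Borel sets $U\subset\R^d$,
\beq\label{marg}
 \mu_t\{\|x\|<l,\ x_i\in U\}\le C_l\vol(U).
\eeq
Indeed, the left side is at most $t^q$ times the volume of the set where $x_i\in U$, $\max_j|x_j-x_i|\le2l$ and $\hR>t/C$. Since $\hR$ is invariant under translations of the configuration, this volume is proportional to $\vol(U)$. To bound the factor, take $U$ to be the unit ball and apply \eqref{box} with $\varphi=R$.

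By \eqref{vague}, the measure $\mu$ satisfies \eqref{marg} for open $U$, hence for all Borel $U$. Now let $\psi=\prod\psi_i(x_i)$, with $\psi_i$ bounded, Borel and compactly supported. Approximate each $\psi_i$ in $L^1(\R^d)$ by continuous functions with the same bound and with supports in a fixed ball. By \eqref{marg}, the errors on both sides of \eqref{vague} are uniformly small. So \eqref{vague} holds for this $\psi$ too.

\emph{Step 4: conclusion.} Let $f^{(m)}(x)=f(x)\prod\min\{1,(m+1-|x_i|)^+\}$, where in the independent case each $f_i$ is also replaced by $\min\{f_i,m\}$. Then \eqref{vague} holds for $f^{(m)}$, and $f^{(m)}$ increases to $f$. This proves (a).

Under (B) the densities $f_i$ are bounded, so for large $m$ we have $f^{(m)}=f$ on $\|x\|\le m$. We may take $g$ left-continuous and write $g(r)=\Gamma[r,\infty)$, where the measure $\Gamma$ satisfies $\int(l^d+l^{d+q})\,\Gamma(dl)<\infty$. By \eqref{box},
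$$
 \int_{\|x\|>m}f\,d\mu_t\le
 C\int_{\max l_i>m}(\max l_i)^q\prod l_i^d\,\Gamma(dl_i).
$$
The right side does not depend on $t$ and tends to zero as $m\to\infty$. This proves (b).

For (c), let $f>0$ on an open set $U$ containing a configuration in a flat. The set of $(T,\nu,y_1,s)$ with $y\in U$, $D>0$ and $v\cdot\nu>0$ is open. It is nonempty, as one sees by perturbing the points within the flat, rotating slightly, and choosing the sign of $\nu$. For each of its elements, $\cV$ contains a neighborhood of $h=0$ on which $Jf(y+h)>0$. Hence $K_\varphi>0$.
\end{proof}

\section{Proof of Theorem 2}

Write an ellipse as the zero set of $p(X)=X^TAX+b\cdot X+b_0$, where $A$ is symmetric with eigenvalues $0<\lambda_1\le\lambda_2$. Normalize $p$ by $\|p\|^2=\operatorname{tr}A^2+|b|^2+b_0^2=1$, so that $\Theta$ is an open subset of the five-dimensional unit sphere. Let $b_1,b_2$ be the coordinates of $b$ in an orthonormal eigenbasis of $A$. The center has coordinates $-b_j/(2\lambda_j)$, and
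\beq\label{axes}
 a_j^2=\frac1{\lambda_j}\Bigl(\delta+\frac{b_1^2}{4\lambda_1}\Bigr),
 \qquad\delta=\frac{b_2^2}{4\lambda_2}-b_0,\qquad j=1,2 .
\eeq

\emph{Almost every $x$ that has a best ellipse is good.} The foot points form a nearest point to $x$ in the closure of the set of configurations on ellipses, so they are unique almost everywhere. We may also assume the $x_i$ distinct.

Suppose there are at most four distinct foot points. Then some $e_i\ne0$. Complete the foot points to four distinct points of the ellipse, join these in two disjoint pairs by lines, and let $\dot p$ be the product of the equations of the lines. For small $\tau\neq0$ the ellipse $p+\tau\dot p=0$ contains all the foot points and is not orthogonal to $e_i$ at $y_i$. It therefore fits better, a contradiction. So there are five distinct foot points. They determine the conic, which gives uniqueness and $G>0$.

Lastly, the triples $(p,y,e)$ with $G>0$ and $e\in N$ form a manifold of dimension $2n$. On each fiber $N$ the Jacobian $\gamma_i$ is an affine function equal to $1$ at the origin. Its zero set is thus null, and so is the image of that set under $x=y+e$. This proves the claim.

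\medskip\textbf{Lower bounds.} Take a parabola $p_0$ whose axis is not orthogonal to $v$. It has $\lambda_1=0<\lambda_2$ and $b_1\ne0$. Let $x^0$ consist of $n$ distinct points on it, and consider $\cF$ on all conics near $p_0$. At $(x^0,p_0)$ we have $H=G>0$. So for $x$ near $x^0$ there is a unique minimizer $p(x)$ in a fixed neighborhood of $p_0$, and it is smooth in $x$. Conics that fit $x$ at least as well as $p_0$ tend to $\pm p_0$ as $x\to x^0$, since any limit vanishes at five points of the parabola. Hence $p(x)$ is the best ellipse whenever it is an ellipse.

The map $x\mapsto p(x)$ is a submersion at $x^0$: a smooth right inverse sends $p$ to the foot points of $x^0$ on the conic $p=0$. Also $\lambda_1$ is smooth near $p_0$, with nonzero differential. As $f$ is bounded below near $x^0$, the event that $x$ is near $x^0$ and $0<\lambda_1<\eps$ has probability at least a positive constant times $\eps$, for small $\eps$. On this event $p(x)$ is an ellipse. By \eqref{axes}, $a_1$ and $|v\cdot c|$ are of order $\lambda_1^{-1}$, and $a_2$ is of order $\lambda_1^{-1/2}$. The three lower bounds follow.

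\medskip\textbf{Density of the fitted ellipse.} Let $x$ be good with $\|x\|\le1$. Comparison with an ellipse through the origin gives $|e|\le\sqrt n$ and $\|y\|\le\ell:=1+\sqrt n$. Write $e_i=m_i\nabla p(y_i)$. We claim that the multipliers $m_i$ are bounded, however thin the ellipse is.

For $y'$ on the ellipse,
$$
 0\le|x_i-y'|^2-|x_i-y_i|^2=(y'-y_i)^T(I+2m_iA)(y'-y_i).
$$
The chords from $y_i$ take all directions but one, so $m_i\lambda_2\ge-1/2$. Let $\bn=\nabla p/|\nabla p|$. Along the curve $p+\tau\dot p$, the components of $\phi$ and $\chi$ in the direction $\bn$ are
\beq\label{phichi}
 \phi=-\frac{\dot p}{|\nabla p|},\qquad
 \chi=-\frac{\phi^2\,\bn^TA\bn+\phi\,\bn\cdot\nabla\dot p}{|\nabla p|}.
\eeq
The condition $e\in N$, applied to the constant polynomial $\dot p=1$, gives $\sum m_i=0$. Therefore $|m_i|\lambda_2\le n/2$. Taylor's formula at any point $X$ of the ellipse with $|X|\le\ell$ shows that
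\beq\label{norm}
 \|p\|\le C\bigl(\lambda_2+|\nabla p(X)|\bigr).
\eeq
Hence $|m_i|\le C(|m_i|\lambda_2+|e_i|)\le C$, as claimed. The curvature at $y_i$ is at most $2\lambda_2/|\nabla p(y_i)|$, so also $\gamma_i\le1+2|m_i|\lambda_2\le C$.

Now \eqref{Hgen} and \eqref{phichi} give, for unit tangent vectors $\dot p$,
\beq\label{Hell}
 0\le H(\dot p)\le C\bigl(G(\dot p)+\sqrt{G(\dot p)}\bigr).
\eeq
Let $g_1,\ldots,g_5$ be the eigenvalues of $G$. Hadamard's inequality for $H$ in an eigenbasis of $G$ yields
$$
 J\sqrt{\det G}\le C\prod_{j=1}^5(1+\sqrt{g_j})\le C\sqrt{\det(I+G)}
 \le C\sum_{|\mathcal I|\le5}\ \prod_{i\in\mathcal I}|\nabla p(y_i)|^{-1},
$$
where $\mathcal I\subset\{1,\ldots,n\}$. The last step is the Cauchy--Binet formula, since $G=\sum|\nabla p(y_i)|^{-2}\dot p(y_i)^2$ and the functionals $\dot p\mapsto\dot p(y_i)$ are bounded.

By convexity, the part of the ellipse in the disc $|X|\le\ell$ has bounded length. Let $\omega(p)$ be the integral of $1/|\nabla p|$ over that part. Lemma~\ref{Lchange} gives
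\beq\label{ellvol}
 \vol\{\|x\|\le1,\ \ha_j>t\}\le C\int_{a_j>t}(1+\omega(p))^5\,dp .
\eeq

\medskip\textbf{Upper bounds.} We show that \eqref{ellvol} is $O(t^{-j})$. By homogeneity we may integrate over the shell $1\le\|p\|\le2$ instead of the unit sphere. There Lebesgue measure is a constant times
$(\lambda_2-\lambda_1)\,d\lambda_1\,d\lambda_2\,db_1\,db_2\,db_0\,d\vartheta$, where $\vartheta$ is the angle of the eigenbasis. Fix $\eps_0>0$ so small that, by \eqref{norm}, $\lambda_2\le\eps_0$ implies $\omega\le C$.

Suppose first that $\lambda_2\le\eps_0$. By \eqref{axes}, $a_j^2\le C/(\lambda_1\lambda_j)$. So $a_1>t$ forces $\lambda_1\le C/t$, and $a_2>t$ forces $\lambda_1\le C/(\lambda_2t^2)$. Because of the weight $\lambda_2-\lambda_1\le\lambda_2$, this region contributes $O(t^{-j})$.

Suppose next that $\lambda_2>\eps_0$. Put
$$
 Q(z)=\delta-b_1z-\lambda_1z^2,\qquad\eta=|\delta|+|b_1|+\lambda_1\le C .
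$$
In the eigenbasis the ellipse is $\lambda_2(X_2+b_2/(2\lambda_2))^2=Q(X_1)$. Along it, arc length divided by $|\nabla p|$ equals $dX_1/(2\sqrt{\lambda_2Q})$. We claim that
\beq\label{omega}
 \omega\le C\int_{|z|\le\ell,\ Q(z)>0}Q(z)^{-1/2}\,dz\le C\eta^{-1/2}.
\eeq
At each $z\in[-\ell,\ell]$, one of $\lambda_1$, $|Q(z)|$, $|Q'(z)|$ is at least $\eta/C$. If $\lambda_1\ge\eta/C$, we use that the integral over the whole set $Q>0$ equals $\pi/\sqrt{\lambda_1}$. Otherwise we split the domain. On the part where $Q\ge\eta/C$ the bound is immediate. On the part where $|Q'|\ge\eta/C$ we take $Q$ as the variable; this substitution is at most two-to-one, and $Q\le C\eta$. This proves \eqref{omega}.

By \eqref{axes}, $a_j^2\le\eta^2/(\lambda_1\lambda_j)$, so $a_j>t$ forces $\lambda_1\le C\eta t^{-j}$. For large $t$ this also makes $\eta$ comparable to $|\delta|+|b_1|$. Use $\delta$ as a variable in place of $b_0$, and integrate $\eta^{-5/2}$ over $\lambda_1$ first. The contribution of this region is at most
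$$
 Ct^{-j}\int_{|\delta|+|b_1|\le C}(|\delta|+|b_1|)^{-3/2}\,d\delta\,db_1=O(t^{-j}).
$$

The fit commutes with dilations. We conclude that for all $l,t>0$
\beq\label{ellbox}
 t^j\vol\{\|x\|\le l,\ \ha_j>t\}\le C\,l^{2n+j},
\eeq
the case of bounded $t/l$ being trivial. Since $|\hc|\le\ha_1+Cl$ when $\|x\|\le l$, the same bound with $j=1$ holds for $|\hc|$. Summing over dyadic values of $l$ and using the decay of $f$, we see that the samples with $\|x\|>m$ contribute $O(1/m)$ to each of the three quantities in the theorem, uniformly in $t$.

\medskip\textbf{Existence of the limits.} We use a theorem of Comte, Lion and Rolin 2000: the volume of the fibers of a semialgebraic family of uniformly bounded sets is a polynomial in globally subanalytic functions of the parameter and their logarithms. Such a function is definable in the structure $\R_{\rm an,exp}$, which is o-minimal (van den Dries and Miller 1994). Every function of one variable definable there is eventually monotone.

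Let $B\subset\R^{2n}$ be a bounded product of intervals. By the Tarski--Seidenberg theorem, the set of $(t,x)$ such that $x\in B$ has a best ellipse with $a_j>t$ is semialgebraic. So $t^j\vol\{x\in B:\ha_j>t\}$ is eventually monotone. It is bounded by \eqref{ellbox}, hence convergent. On a large cube, approximate $f$ uniformly by step functions on such boxes. The approximation error is controlled by \eqref{ellbox}, and the contribution from outside the cube is uniformly small. Thus $t^jP(\ha_j>t)$ has a finite limit. The same argument applies to $|v\cdot\hc|$. \qed

\section*{Appendix}

\textbf{Proof of Lemma~\ref{Lhess}.} Place the origin at the center of the sphere, and write points as $\zeta+z$ with $\zeta\in V$ and $z\perp V$. In the lifted picture, nearby planes are graphs over the given one. So every tangent vector to $\Theta$ is the velocity of a curve
$$
 |\zeta|^2+|z|^2=R^2+2R\tau\,\alpha(\zeta/R),\qquad z=\tau\beta(\zeta/R),
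$$
with affine maps $\alpha\colon V\to\R$ and $\beta\colon V\to V^\perp$. Put $\zeta=(R+\rho)u$ with $|u|=1$. Write $\alpha,\beta$ for the values at $u$, and $\alpha_0,\beta_0$ for the values at $0$. Then $\alpha(\zeta/R)=\alpha+(\rho/R)(\alpha-\alpha_0)$, and likewise for $\beta$. Solving to second order gives
\begin{align*}
 \rho&=\tau\alpha+\frac{\tau^2}{2R}\bigl(\alpha^2-|\beta|^2-2\alpha_0\alpha\bigr)+O(\tau^3),\\
 z&=\tau\beta+\frac{\tau^2}{R}\bigl(\alpha\beta-\alpha\beta_0\bigr)+O(\tau^3).
\end{align*}
The terms $\alpha_0\alpha$ and $\alpha\beta_0$ are affine in $u$. As $e\in N$, they contribute nothing to $\sum e_i\cdot\chi(y_i)$. The remaining part of $2R\chi$ is the vector $(\alpha^2-|\beta|^2,\,2\alpha\beta)$, whose length is $\alpha^2+|\beta|^2=|\phi|^2$. By \eqref{Hgen},
$$
 H\le\sum\bigl(1+|e_i|/R\bigr)|\phi(y_i)|^2,
$$
which proves \eqref{Hsphere}.

At a flat, place the origin at $y_1$ and write points as $s+h$ with $s\in T$ and $h\perp T$. The corresponding curves in $\Theta$ are
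$$
 h=\tau\bigl(\alpha+\beta s+\tfrac12\kappa(|s|^2+|h|^2)\bigr).
$$
On bounded sets this means $h=\tau\phi(s)+O(\tau^3)$. The foot point of $s_i+h_i$ lies over $s_i+s'$ with $s'=O(\tau)$. Up to $O(\tau^3)$, the squared distance is therefore
$$
 |h_i-\tau\phi(s_i)|^2+\min_{s'}\bigl(|s'|^2-2\tau\,h_i\cdot\phi'(s_i)s'\bigr).
$$
The minimum equals $-\tau^2|\phi'(s_i)^Th_i|^2$, and \eqref{Hflat} follows. \qed

\medskip\textbf{Proof of Lemma~\ref{Lbox}.} Suppose $\fit=1$ and $|x_i|\le l_i$ for all $i$. By \eqref{apriori}, the ball $|X|\le l_n$ lies within $R/4$ of the sphere. Write its points as $X=c+\zeta+z$, with $\zeta\in V$ and $z\perp V$. On this ball the foot point $c+R\zeta/|\zeta|$ is a $2$-Lipschitz function of $X$, and $h=z-(|\zeta|-R)\nu$ is a $1$-Lipschitz function. Since $|x_i-x_1|\le2l_i$ and $x_1=y_1+h_1$, we obtain
$$
 |s_i|\le4l_i,\qquad|h_i-h_1|\le2l_i,\qquad|y_1+h_1|\le l_1 .
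$$
The density in \eqref{LambdaR} is at most $CD_R^q$, and $d(T,\nu)$ has finite mass. Integration over $y_1$, done first, gives $Cl_1^d$, and $s$ ranges over a set of volume $C\prod_{i\ge2}l_i^k$. It remains to prove that for each such $s$ with $D_R>0$
\beq\label{slice}
 D_R^q\,\vol\{h\in N_R:|h_i-h_1|\le2l_i\text{ for all }i\}
 \le C\Bigl(l_n\prod_{i\ge2}l_i\Bigr)^q .
\eeq
The equations of $N_R$ act separately on the $q$ coordinates of $T^\perp$. So it suffices to treat scalar $h_i$ and $q=1$.

We apply Helmert's orthogonal transformation
$$
 \tilde h_1=\frac1{\sqrt n}\sum h_i,\qquad
 \tilde h_j=\sqrt{\frac{j-1}{j}}\Bigl(h_j-\frac1{j-1}\sum_{i<j}h_i\Bigr),\quad j\ge2,
$$
to $h$, and also to $s$ and $w$. Put $\eta_j=(\tilde s_j,\tilde w_j)\in\R^{k+1}$. The space $N_R$ is now given by $\tilde h_1=0$ and $\sum_{j\ge2}\tilde h_j\eta_j=0$. Because the $l_i$ are nondecreasing, for $j\ge2$ we have
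$$
 |\tilde h_j|\le Cl_j,\qquad|\tilde s_j|\le Cl_j,\qquad|\tilde w_j|\le Cl_j^2\le Cl_jl_n .
$$
For $\mathcal I\subset\{2,\ldots,n\}$ with $k+1$ elements, let $D_{\mathcal I}=|\det(\eta_j)_{j\in\mathcal I}|$. The Cauchy--Binet formula gives $D_R^2=n\sum D_{\mathcal I}^2$. Choose $\mathcal I$ with the largest $D_{\mathcal I}$. Then
$$
 D_R\le CD_{\mathcal I}\le C\,l_n\prod_{j\in\mathcal I}l_j .
$$
By Cramer's rule and the choice of $\mathcal I$, the space $N_R$ is the graph of a linear map of the coordinates $\tilde h_j$ with $j\ge2$, $j\notin\mathcal I$, whose coefficients are at most $1$ in absolute value. Hence the volume in \eqref{slice} is at most $C\prod_{j\ge2,\,j\notin\mathcal I}l_j$. Multiplying the last two bounds gives \eqref{slice}. \qed

\bigskip
\centerline{\sc References}

\medskip\noindent
Al-Sharadqah A and Chernov N (2012) Statistical analysis of curve fitting methods in errors-in-variables models. \emph{Theory Probab. Math. Statist.}, \textbf{84}, 1--14.

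\medskip\noindent
Al-Sharadqah A, Chernov N and Huang Q (2013) Errors-in-variables regression and the problem of moments. \emph{Braz. J. Probab. Stat.}, \textbf{27}, 401--415.

\medskip\noindent
Anderson T W (1976) Estimation of linear functional relationships: approximate distributions and connections with simultaneous equations in econometrics. \emph{J. R. Statist. Soc. B}, \textbf{38}, 1--36.

\medskip\noindent
Chernov N (2010) \emph{Circular and Linear Regression: Fitting Circles and Lines by Least Squares}. Chapman \& Hall/CRC.

\medskip\noindent
Chernov N (2011) Fitting circles to scattered data: parameter estimates have no moments. \emph{Metrika}, \textbf{73}, 373--384; arXiv:0907.0429.

\medskip\noindent
Chernov N, Huang Q and Ma H (2012) Does the best-fitting curve always exist? \emph{ISRN Probab. Stat.}, Article 895178.

\medskip\noindent
Chernov N and Lesort C (2005) Least squares fitting of circles. \emph{J. Math. Imag. Vision}, \textbf{23}, 239--251.

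\medskip\noindent
Comte G, Lion J-M and Rolin J-P (2000) Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.}, \textbf{44}, 884--888.

\medskip\noindent
van den Dries L and Miller C (1994) On the real exponential field with restricted analytic functions. \emph{Israel J. Math.}, \textbf{85}, 19--56.

\medskip\noindent
Feller W (1971) \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\medskip\noindent
Hillier G and Armstrong M (1999) The density of the maximum likelihood estimator. \emph{Econometrica}, \textbf{67}, 1459--1470.

\medskip\noindent
Le Ca\"er G (2018) Circumspheres of sets of $n+1$ random points in the $d$-dimensional Euclidean unit ball $(1\le n\le d)$. arXiv:1803.08484.

\medskip\noindent
Nikitenko A (2019) Integrating by spheres: summary of Blaschke--Petkantschin formulas. arXiv:1904.10750.

\medskip\noindent
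Skovgaard I M (1990) On the density of minimum contrast estimators. \emph{Ann. Statist.}, \textbf{18}, 779--789.

\medskip\noindent
Zelniker E E and Clarkson I V L (2006) A statistical analysis of the Delogne--K{\aa}sa method for fitting circles. \emph{Digit. Signal Process.}, \textbf{16}, 498--522.

\end{document}
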